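# NEARLY $1/n$ ACCURACY OF EMPIRICAL LIKELIHOOD FOR RANDOM SETS UNDER A CRAMÉR-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adusumilli and Otsu test hypotheses on the Aumann expectation of a random convex set by the marked empirical likelihood statistic, a supremum of likelihood ratios over all directions. They derive its Gaussian process limit without a rate. We prove that, under the null, the error of this approximation is of order $n^{-1}$ up to a power of $\log n$, uniformly over thresholds bounded away from zero. The test with Gaussian multiplier critical values has a size error of the same order. We assume that the dimension is fixed, that the norm of the set has a stretched exponential tail, and that some component of its distribution varies continuously in position and size. The sets may be segments or polytopes. The order $n^{-1}$ of the approximation cannot be improved, and without the continuity condition the error can be of order $n^{-1/2}$.

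## 1. Introduction

For a finite dimensional mean, the empirical likelihood test of Owen (1988) has a size error of order $n^{-1}$ under moment and Cramér conditions (Hall and La Scala, 1990; DiCiccio, Hall and Romano, 1991). Adusumilli and Otsu (2017) carried empirical likelihood over to the mean of a random set. Their marked statistic $K_n$ is the supremum over directions of the likelihood ratio for the support function. Their Theorem 1 shows that $K_n$ converges to the supremum of a squared Gaussian process, but does not say how fast.

This paper shows that the finite dimensional accuracy survives, up to logarithms, when the supremum runs over a continuum of directions. We work in a fixed dimension, under the null, with a tail condition and a Cramér-type condition. Theorem 1 bounds the error of the limiting distribution by $C(\log n)^\kappa/n$ at all thresholds bounded away from zero. Theorem 2 gives the same bound for the size of the test when the critical value is estimated from the same sample by Gaussian multipliers. We do not treat nuisance parameters, local alternatives or the resampling bootstrap.

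The usual route to a rate is to discretize the supremum and apply a Gaussian approximation for maxima (Chernozhukov, Chetverikov and Kato, 2014). The best such results for unrestricted covariance matrices are those of Lopes and Masini (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026). Their order is $n^{-1/2}$ up to logarithms, which is optimal in that generality. Refinements are available under a lower bound on the eigenvalues (Koike, 2024) or a gap in the pairwise correlations [20]; see also [21] for self-normalized sums. Neither condition holds for a support function on a sphere, because neighboring directions are almost perfectly correlated. We are not aware of an earlier bound of smaller order than $n^{-1/2}$ for $K_n$ with a continuum of directions and general sets.

Symmetry of a two-sided statistic is not enough to remove the $n^{-1/2}$ term, as the two-sided Kolmogorov-Smirnov statistic shows (Pelz and Good, 1976). Our argument also uses the Lipschitz continuity of support functions. Its main step, Lemma 4, bounds derivatives of Gaussian rectangle probabilities up to order six, uniformly under Lipschitz shifts of the size of one summand.

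Several ingredients are borrowed.

- Writing derivatives as integrals over the faces of a polytope, and summing these by means of normal cones, follows Nazarov (2003) and Fang, Koike, Liu and Zhao (2023).
- A nuclear norm bound of the same type as our Lemma 2 appears for softmax weights in [22]. Our proof uses the degrees-of-freedom identity for polyhedral projections (Meyer and Woodroofe, 2000).
- Splitting off an absolutely continuous component is a standard device (e.g., Bally and Caramellino, 2016).
- Linearizing a self-normalized statistic at a fixed threshold is familiar from Jing, Shao and Wang (2003).

Section 2 states the assumptions and the result on the null distribution, and uses interval observations to show that it is sharp. Section 3 treats estimated critical values and best linear prediction. The proofs are in the Appendix.

## 2. Prototype

Let $X,X_1,\ldots,X_n$ be i.i.d. non-empty compact convex random sets in $\mathbb R^d$, with $d$ fixed. Write $|\cdot|$ for the Euclidean norm, $\|X\|_H=\sup_{x\in X}|x|$, and $s(X,p)=\sup_{x\in X}p^\top x$ for the support function at $p\in\mathbb S^{d-1}$. The Aumann expectation $\mathbb E[X]$ is the convex set with support function $E[s(X,\cdot)]$ (Molchanov, 2005). The null hypothesis is $H_0:\mathbb E[X]=\Theta_0$.

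Let $\sigma(p)^2=\mathrm{Var}(s(X,p))$, and let $Z$ be the centered Gaussian process with the covariance of $s(X,\cdot)$. We impose the following conditions.

**Assumption C.**

**(i):** *$E[\exp(\|X\|_H^\xi)]<\infty$ for some $\xi>0$.*

**(ii):** *The distribution of $X$ is a mixture that gives weight $\pi_0>0$ to the distribution of $\mathcal X(\omega,\tau)$. Here $\omega$ is an arbitrary random element, $\tau$ is independent of $\omega$ and uniform on $[-1,1]^{d+1}$, the convex sets $\mathcal X(\omega,\tau)$ are uniformly bounded, and*
$$s(\mathcal X(\omega,\tau),p)=s(\mathcal X(\omega,0),p)+\tau^\top v(\omega,p),\qquad \bar v(p):=E[v(\omega,p)]=\begin{pmatrix}Ap\\ h(p)\end{pmatrix},$$
*for a non-singular matrix $A$ and a function $h$ with $\inf_{p\in\mathbb S^{d-1}}h(p)>0$.*

Part (ii) plays the role of Cramér's condition. It says that with positive probability the set can be moved and inflated continuously. It implies $\sigma(p)^2\ge\pi_0h(p)^2/3$.

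For instance, let $X=x+\rho X_0$, where $X_0$ is any random convex body with the origin in its interior. Suppose $(x,\rho)$ is independent of $X_0$ and has a density bounded away from zero on an open subset of $\mathbb R^d\times(0,\infty)$. Take $\omega$ to be $X_0$ conditioned to lie between two fixed balls around the origin, and restrict $(x,\rho)$ to a small cube. Then (ii) holds with $v$ proportional to $(p^\top,s(X_0,p))^\top$.

### 2.1. Accuracy of marked empirical likelihood

The statistic of Adusumilli and Otsu is $K_n=\sup_p\{-2\log\ell(p)\}$, where
$$\ell(p)=\max\Big\{\prod_{i=1}^n nw_i\ \Big|\ \sum_{i=1}^n w_is(X_i,p)=s(\Theta_0,p),\ w_i\ge0,\ \sum_{i=1}^nw_i=1\Big\}.$$
The Hausdorff distance statistic of Beresteanu and Molinari (2008) is $W_n=\sqrt n\sup_p|\bar s(p)-s(\Theta_0,p)|$, where $\bar s(p)=n^{-1}\sum_is(X_i,p)$.

**Theorem 1.** *Suppose that Assumption C and $H_0$ hold, and let $t_0>0$. There are constants $\kappa=\kappa(d,\xi)$ and $C$, the latter depending on $t_0$ and the distribution of $X$, such that the following hold for all $n\ge2$.*

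**(i):**
$$\sup_{t\ge t_0}\Big|P(K_n\le t)-P\Big(\sup_{p\in\mathbb S^{d-1}}\frac{Z(p)^2}{\sigma(p)^2}\le t\Big)\Big|\le\frac{C(\log n)^\kappa}{n}.$$

**(ii):**
$$\sup_{t\ge t_0}\Big|P(W_n\le t)-P\Big(\sup_{p\in\mathbb S^{d-1}}|Z(p)|\le t\Big)\Big|\le\frac{C(\log n)^\kappa}{n}.$$

Part (i) refines Theorem 1 (i) of Adusumilli and Otsu. Part (ii) is a by-product, and gives a rate in the central limit theorem for the Hausdorff distance of Minkowski averages. We have not tried to optimize $\kappa$.

### 2.2. Example: Mean of interval observations

Let $X=[x_L,x_U]$. Assumption C (ii) holds if $(x_L,x_U)$ has a density bounded away from zero on some open set: let $\tau$ move the midpoint and the length.

The order $n^{-1}$ in Theorem 1 (i) is attained. Take independent $x_L\sim U[0,1]$ and $x_U\sim U[2,3]$. Then $K_n$ is the maximum of two independent scalar empirical likelihood statistics. By the classical expansion (Hall and La Scala, 1990), each has distribution function
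$$P(\chi_1^2\le t)-n^{-1}\Big(\frac{\mu_4}2-\frac{\mu_3^2}3\Big)tf(t)+o(n^{-1}),$$
where $f$ is the $\chi^2_1$ density and the standardized moments are $\mu_3=0$ and $\mu_4=9/5$. The error for $K_n$ is therefore of exact order $n^{-1}$ at every $t>0$.

Assumption C (ii) cannot be dropped. If $x_L$ is Bernoulli$(1/2)$ and $x_U=x_L+1$, then $K_n$ is a function of a binomial count. It has atoms of order $n^{-1/2}$ near every $t>0$, while its limit is continuous.

## 3. Generalization: Estimated critical values

The limit in Theorem 1 depends on an unknown covariance kernel. Estimating it typically moves the critical value by an amount of order $n^{-1/2}$, which is correlated with $K_n$. We show that the size is nevertheless accurate to nearly order $n^{-1}$. Let $\hat\sigma(p)^2=n^{-1}\sum_i\{s(X_i,p)-\bar s(p)\}^2$.

**Algorithm.**

(1) Draw i.i.d. standard normal variables $e_1,\ldots,e_n$ independently of the data.

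(2) With the convention $0/0=0$, compute
$$K_n^e=\sup_{p\in\mathbb S^{d-1}}\Big[\frac1{\sqrt n}\sum_{i=1}^ne_i\frac{s(X_i,p)-\bar s(p)}{\hat\sigma(p)}\Big]^2.$$

(3) Let $\hat c_{n,\alpha}$ be the $(1-\alpha)$-quantile of $K_n^e$ given the data, and reject $H_0$ if $K_n>\hat c_{n,\alpha}$.

**Theorem 2.** *Suppose that Assumption C and $H_0$ hold, and let $\alpha\in(0,1)$. There are constants $\kappa=\kappa(d,\xi)$ and $C$, the latter depending on $\alpha$ and the distribution of $X$, such that for all $n\ge2$,*
$$|P(K_n>\hat c_{n,\alpha})-\alpha|\le\frac{C(\log n)^\kappa}{n}.$$

### 3.1. Example: Best linear predictor

Let $[y_L,y_U]$ be an interval outcome, $x\in\mathbb R^{d-1}$ a vector of regressors, and $\tilde x=(1,x^\top)^\top$. The identified set of best linear predictors is $E[\tilde x\tilde x^\top]^{-1}\mathbb E[X]$, where $X=\{y\tilde x:y\in[y_L,y_U]\}$ (Beresteanu and Molinari, 2008). When $E[\tilde x\tilde x^\top]$ is known, a hypothesis on this set is a hypothesis on $\mathbb E[X]$. The set $X$ is a segment, so its support function is not differentiable.

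**Proposition 1.** *Suppose that $E[\exp(|(x,y_L,y_U)|^{\xi})]<\infty$ for some $\xi>0$, and that $(x,y_L,y_U)$ has a density bounded away from zero on some open set. Then Assumption C holds, so Theorems 1 and 2 apply to tests on $\mathbb E[X]$.*

## Appendix A. Mathematical Appendix

### A.1. Notation and standard facts

Throughout, $n$ is large and $L=\log n$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^Cb$. The exponent in a conclusion depends only on $d$, $\xi$ and the exponents in the hypotheses. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

Let $\mathcal N$ be a maximal $n^{-2}$-separated subset of $\mathbb S^{d-1}$. Put $\mathbb T=\{-1,1\}\times\mathcal N\subset\mathbb R^{d+1}$ and $N=|\mathbb T|\le n^C$. Vectors in $\mathbb R^N$ are indexed by $j=(\varsigma,p)\in\mathbb T$. Their products and inequalities are coordinatewise. Define
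$$\|y\|=\max\Big\{\max_j|y_j|,\ \max_{j\ne k}\frac{|y_j-y_k|}{|j-k|}\Big\},\qquad\|a\|_*=\sup_{\|y\|\le1}a^\top y.$$
Let $(Ry)_{(\varsigma,p)}=y_{(-\varsigma,p)}$. A vector is *even* if $Ry=y$ and *odd* if $Ry=-y$. The even and odd parts of $b$ are denoted by $b^e$ and $b^o$.

Let $g_i$ be the odd vector with coordinates $\varsigma\{s(X_i,p)-E[s(X,p)]\}/\sigma(p)$, let $g$ be a generic copy, and let $\Sigma_0=\mathrm{Var}(g)$. The function $s(X,\cdot)$ is $\|X\|_H$-Lipschitz, and $\sigma$ is Lipschitz and bounded away from zero. Hence $\|g\|\le C(1+\|X\|_H)$. Fix $C_0$ so that both $g$ and a $N(0,\Sigma_0)$ vector have norm at most $L^{C_0-2}$ w.o.p.

The norm $\|\cdot\|$ is a maximum of at most $2N^2$ linear functionals. By truncation, Hoeffding's inequality and a union bound, $\|n^{-1/2}\sum_{i\le m}g_i\|\lesssim1$ for all $m\le n$ w.o.p. The same holds for the centered polynomial functions of $g_i$ used below. All integrands below are bounded by $n^C$ times a polynomial in norms whose moments are $\tilde O(1)$. We therefore discard events of negligible probability without further comment.

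Let $F_\Gamma(b)=P(N(0,\Gamma)\le b)$, and let $D_y$ denote differentiation with respect to $b$ in the direction $y$. Along a smooth path of positive definite matrices, $\frac{d}{d\theta}F_{\Gamma_\theta}=\frac12\mathrm{tr}(\dot\Gamma_\theta\nabla^2F_{\Gamma_\theta})$; we call this the heat equation. Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017) states that
$$|F_\Gamma(b+x)-F_\Gamma(b)|\le(\sqrt{2\log N}+2)\max_j|x_j|\big/\min_j\Gamma_{jj}^{1/2}.\tag{1}$$

Let $J$ be the matrix with rows $\varsigma\bar v(p)^\top/\sigma(p)$. Call $a\in\mathbb R^N$ *sparse* if it has at most two non-zero entries. Call a vector $b$ *regular* if $\|b\|\lesssim1$ and $b^e\ge c\mathbf 1$ for a constant $c>0$. Call a covariance matrix $\Gamma$ *regular* if
$$(a^\top\Gamma a)^{1/2}\ge L^{-C}|J^\top a|-n^{-1/5}\|a\|_*\quad\text{for all sparse }a.$$
Adding a positive semi-definite matrix preserves regularity. A regular matrix has $\min_j\Gamma_{jj}\ge L^{-C}$. Assumption C (ii) gives $a^\top\Sigma_0a\ge(\pi_0/3)|J^\top a|^2$, so $\Sigma_0$ is regular.

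**Lemma 1.** *If $\Gamma$ and $b$ are regular, then $\|a\|_*\lesssim(a^\top\Gamma a)^{1/2}+|a^\top b|$ for all sparse $a$.*

*Proof.* For real $\beta,\beta'$ and unit vectors $p,q$,
$$|\beta+\beta'|+|\beta||p-q|\le C|\beta\bar v(p)+\beta'\bar v(q)|.$$
Indeed, $|\beta+\beta'|$ is at most $|\beta p+\beta'q|$ if $\beta\beta'\le0$, and at most $|\beta h(p)+\beta'h(q)|/\inf h$ otherwise. Also $|\beta||p-q|\le|\beta p+\beta'q|+|\beta+\beta'|$. An odd vector $y$ has coordinates $\varsigma f(p)/\sigma(p)$, where the supremum and Lipschitz constant of $f$ are at most $C\|y\|$. Hence
$$|a^\top y|\le C\|y\||J^\top a|\quad\text{for odd }y\text{ and sparse }a.\tag{2}$$

If $\varsigma$ is constant on the support of $a$, every $y$ agrees there with an odd vector of no larger norm. So $\|a\|_*\le C|J^\top a|$.

Otherwise the support is $\{j,k\}$ with opposite signs. Taking $y_{(\varsigma,p)}=\varsigma$ in (2) gives $|a_j-a_k|\le C|J^\top a|$. Moreover,
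$$a^\top b=a^\top b^o+a_j(b_j^e+b_k^e)-(a_j-a_k)b_k^e.$$
Hence $\|a\|_*\le|a_j|+|a_k|\lesssim|J^\top a|+|a^\top b|$.

In both cases, insert the definition of regularity and absorb the term containing $n^{-1/5}\|a\|_*$. ∎

### A.2. Derivatives of Gaussian probabilities

Let $\gamma$ be the standard Gaussian measure and $\phi$ its density.

**Lemma 2.** *Let $K\subset\mathbb R^D$ be a polyhedron with at most $N$ facets $K_m$, with outer unit normals $\nu_m$, and let $w=\gamma(K)>0$. Let $\Omega$ be the covariance matrix of $\gamma(\cdot\,|K)$ and $T=\mathrm{tr}(\mathrm{Id}-\Omega)$. Then $\Omega\preceq\mathrm{Id}$ and, for an absolute constant $C$,*
$$\sum_m|\Omega\nu_m|\int_{K_m}\phi\le Tw,\qquad T\le C\log^4(eN/w).$$

*Proof.* The bound $\Omega\preceq\mathrm{Id}$ is the inequality of Brascamp and Lieb (1976). Let $\mu$ be the mean of $\gamma(\cdot\,|K)$, and let $\delta_m$ be its distance to the hyperplane of $K_m$. Under $\gamma(\cdot\,|K)$, the distance to that hyperplane is a non-negative log-concave variable with mean $\delta_m$. The standard deviation of such a variable is at most its mean, so $|\Omega\nu_m|\le(\nu_m^\top\Omega\nu_m)^{1/2}\le\delta_m$. The divergence theorem for $(z-\mu)\phi(z)$ gives $\sum_m\delta_m\int_{K_m}\phi=Tw$. This proves the first inequality.

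Put $\Lambda=\log(eN/w)$, $K^0=K-\mu$ and $\psi(t)=\gamma(\mu+tK^0)$. By Prékopa's theorem $\log\psi$ is concave, and direct differentiation gives $(\log\psi)'(1)=T$. Since $\psi\le1$, it suffices to show that
$$\psi(1-1/(4\Lambda))\ge e^{-C\Lambda^3}.\tag{3}$$
We have $|\mu|^2\le2\Lambda$ by Jensen's inequality. By Markov's inequality, a slab of width $2\delta_m$ has Gaussian measure at least $w/2$. Hence $\delta_m\ge w/2$, and $K^0$ contains the ball of radius $w/2$ around the origin.

For $z\sim\gamma$, let $U_t$ be $z$ minus its projection onto $tK^0$, and let $a(t)=E|U_t|^2$. Gaussian concentration gives $a(1)\le C\Lambda$. Almost everywhere, the Jacobian of $U_t$ is an orthogonal projection $\Pi$ onto the span of some of the normals, and $\Pi U_t=U_t$. Let $k$ be its rank. Gaussian integration by parts gives $E[k]=E[U_t^\top z]$.

There are at most $N^j$ such subspaces of dimension $j$, so
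$$E\exp\{|\Pi z|^2/4-k\log(4N)\}\le\sum_{j\ge0}N^j2^{j/2}(4N)^{-j}\le2.$$
Thus $E|\Pi z|^2\le C\Lambda(E[k]+1)$. By Cauchy-Schwarz, $E[k]^2\le C\Lambda a(t)(E[k]+1)$, and so $E[k]\le C\Lambda a(t)+1$. For $t\in[1/2,1]$ it follows that
$$-a'(t)=\frac2tE[U_t^\top z-|U_t|^2]\le C\Lambda\{a(t)+1\}.$$
At $t=1-1/(2\Lambda)$, Gronwall's inequality gives $a(t)\le C\Lambda$ and $E[k]\le C\Lambda^2$.

With probability at least $1/2$, this $U_t$ therefore satisfies $|U_t|^2\le C\Lambda$ and lies in the span of at most $C\Lambda^2$ normals. The set of such vectors has a $w/(8\Lambda)$-net with at most $e^{C\Lambda^3}$ points. The $w/(8\Lambda)$-neighborhood of $tK^0$ lies in $t'K^0$, where $t'=1-1/(4\Lambda)$. So $\gamma(u+t'K^0)\ge e^{-C\Lambda^3}$ for some $u$ with $|u|^2\le C\Lambda$. Finally, Cauchy-Schwarz gives $\gamma(B+x)\le\gamma(B)^{1/2}e^{|x|^2/2}$ for every Borel set $B$. Taking $x=u-\mu$ proves (3). ∎

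The next lemma constructs a small auxiliary noise.

**Lemma 3.** *There is a Gaussian vector $\zeta\sim N(0,\Gamma_*)$ with $E\|\zeta\|^2\lesssim n^{-1}$, $R\Gamma_*R=\Gamma_*$, $\Gamma_*\succeq n^{-C}\mathrm{Id}$ and $\Gamma_*\succeq n^{-1}\mathbf 1\mathbf 1^\top$, which has the following property. For every $I\subset\mathbb T$ with $|I|\le6$ and every $x$ with $\|x\|\le L^{C_0}n^{-1/2}$, there is $x^+\ge x$ such that $x^+=x$ on $I$ and $|\Gamma_*^{-1/2}x^+|\le1/L$.*

*Proof.* Let $\rho$ run over the $O(L)$ powers of two in $[n^{-2}/2,1]$. Let $\mathcal G_\rho$ be independent stationary Gaussian fields on $\mathbb R^{d+1}$ with spectral density $(1+|\lambda|^2)^{-d-2}$. They are isotropic and Lipschitz in mean square, and their Cameron-Martin space is the Sobolev space $H^{d+2}$. With an independent $e_0\sim N(0,1)$, put
$$\zeta_j^0=e_0+\sum_\rho\rho\,\mathcal G_\rho(j/\rho),\qquad\zeta=L^{C_0+3}n^{-1/2}\zeta^0.$$
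Each functional defining $\|\zeta^0\|$ has variance $O(L)$, so $E\|\zeta\|^2\lesssim n^{-1}$. Isotropy gives $R\Gamma_*R=\Gamma_*$, and the term $e_0$ gives $\Gamma_*\succeq n^{-1}\mathbf 1\mathbf 1^\top$.

A vector $y_j=c+\sum_\rho\rho f_\rho(j/\rho)$ has Cameron-Martin norm $|y|_0\le|c|+C\sum_\rho\|f_\rho\|_{H^{d+2}}$ relative to $\zeta^0$. Let $0\le\chi\le1$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Write $\chi_{j,\rho}=\chi((\cdot-j)/\rho)$. At the smallest scale, $\chi_{j,\rho}$ is a coordinate vector and $|\chi_{j,\rho}|_0\le Cn^2$. Hence $\Gamma_*\succeq n^{-C}\mathrm{Id}$.

By scaling, it remains to find $x^+$ with $|x^+|_0\le CL$ when $\|x\|\le1$. For $I=\emptyset$ take $x^+=\mathbf 1$. Otherwise, start from the constant vector that agrees with $x$ at one point of $I$, and treat the other points in turn. If $j$ is at distance $\delta$ from the preceding points, take a scale $\rho\in[\delta/4,\delta]$ and add the multiple of $\chi_{j,\rho}$ that restores agreement at $j$. The coefficient is $O(\rho)$, and earlier points are unaffected. This produces $y$ with $y=x$ on $I$ and $\|y\|+|y|_0\le C$. In particular, $x-y\le C\,\mathrm{dist}(\cdot,I)$.

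The vector $y'=\sum_\rho\rho\prod_{j\in I}(1-\chi_{j,\rho})$ vanishes on $I$, is at least $\mathrm{dist}(\cdot,I)/4$ on $\mathbb T$, and has $|y'|_0\le CL$. Take $x^+=y+Cy'$. ∎

**Lemma 4.** *Let $\Gamma$ and $b$ be regular.*

**(i):** *If $\zeta'$ is a centered Gaussian vector with $E\|\zeta'\|^2\lesssim n^{-1}$, then $F_{\Gamma+\mathrm{Var}(\zeta')}(b)=F_\Gamma(b)+\tilde O(n^{-1})$.*

**(ii):** *Suppose also that $\Gamma\succeq\Gamma_*$, and let $2\le r\le6$. There are random vectors $u_3,\ldots,u_r$ with $u_k^\top\Gamma u_k=1$, whose joint law depends only on $(\Gamma,b,r)$, such that*
$$|D_{y_1}\cdots D_{y_r}F_\Gamma(b+x)|\lesssim\|y_1\|\,\|y_2\|\,E_u\prod_{k=3}^r|u_k^\top y_k|$$
*for all $y_1,\ldots,y_r$ and all $x$ with $\|x\|\le L^{C_0}n^{-1/2}$.*

*Proof.* Assume that $\Gamma$ is positive definite. The singular case of (i) follows by adding $\epsilon\,\mathrm{Id}$ and letting $\epsilon\to0$.

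Write $\tilde y=\Gamma^{-1/2}y$ and $K=\{z:\Gamma^{1/2}z\le b\}$, and let $\nu_j$ be the outer unit normals of $K$. For $I\subset\mathbb T$, let $K_I$ be the face on which the constraints in $I$ are equalities. Define the surface integral
$$w_I(x)=\int_{K_I}\phi(z+\tilde x)\,dz.$$
Then $w_\emptyset(x)=F_\Gamma(b+x)$. Let $|y|_I$ be the length of the projection of $\tilde y$ onto the span of $\{\nu_j:j\in I\}$. For $G\sim N(0,\Gamma)$,
$$w_I(x)=(2\pi)^{-|I|/2}e^{-|b+x|_I^2/2}\,P\big(G\le b+x\,\big|\,G_I=(b+x)_I\big)\le1.\tag{4}$$
Let $\partial_e$ denote differentiation with respect to $\tilde x$ in the direction $e$, so that $D_y=\partial_{\tilde y}$. If $e$ is tangent to $K_I$, the divergence theorem gives
$$\partial_ew_I=\sum_{m\notin I}(\nu_{m|I}^\top e)\,w_{I\cup m},\tag{5}$$
where $\nu_{m|I}$ is the outer unit normal of $K_{I\cup m}$ within $K_I$.

*Step 1: two derivatives.* Apply (5) twice, separating the normal component the second time:
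$$D_{y_1}D_{y_2}w_\emptyset=\sum_j(\nu_j^\top\tilde y_1)(\nu_j^\top\tilde y_2)\,\partial_{\nu_j}w_{\{j\}}+\sum_{I=\{j,k\}}(\tilde y_1^\top B_I\tilde y_2)\,w_I,\tag{6}$$
where $B_I=\nu_j\nu_{k|j}^\top+\nu_k\nu_{j|k}^\top$. Let $\theta_I$ be the angle between $\nu_j$ and $\nu_k$. In the orthonormal basis along $\nu_j\pm\nu_k$, we have $B_I=\mathrm{diag}(\sin\theta_I,-\sin\theta_I)$. Put $\theta_I=1$ for singletons.

The quantity $|y|_I$ is the supremum of $a^\top y$ over $a$ supported on $I$ with $a^\top\Gamma a\le1$. So Lemma 1 gives $|y|_I\lesssim\|y\|(1+|b|_I)$ for $|I|\le2$. The coefficient of the term $I$ in (6) is therefore $\lesssim\theta_I(1+|b|_I)^2\|y_1\|\|y_2\|$. We claim that
$$\sum_{|I|\in\{1,2\}}\theta_I(1+|b|_I)^3w_I(0)\lesssim1.\tag{7}$$
By (4), the terms with $|b|_I>L$ have a negligible sum. For each remaining $I$, consider the points $z+z'$ with $z$ in the relative interior of $K_I$, $z'$ in the cone generated by $\{\nu_j:j\in I\}$, and $|z'|\le1/L$. These sets are disjoint, since $z$ is the projection of $z+z'$ onto $K$. On them $\phi(z+z')\ge c\phi(z)$, so the set for $I$ has Gaussian measure at least $c\theta_Iw_I(0)/L^2$. This proves (7).

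Since $|\partial_{\nu_j}w_{\{j\}}(0)|=|b|_{\{j\}}w_{\{j\}}(0)$, we obtain $|D_{y_1}D_{y_2}F_\Gamma(b)|\lesssim\|y_1\|\|y_2\|$. The heat equation along $\Gamma+\theta\,\mathrm{Var}(\zeta')$ now gives (i).

*Step 2: stability under shifts.* Assume from now on that $\Gamma\succeq\Gamma_*$ and $|I|\le6$. For unit vectors $e_1,\ldots,e_q$ with $q\le6$,
$$|\partial_{e_1}\cdots\partial_{e_q}w_I|\le Cw_I\{\log(e/w_I)\}^{q/2}.\tag{8}$$
To see this, bound the derivative of $\phi(z)$ by $C(1+\sum_k|e_k^\top z|)^q\phi(z)$. On the shifted face, the normal component of $z$ has squared length at most $2\log(1/w_I)$. The tangential component is a standard Gaussian vector restricted to an event of probability at least $w_I$. On that event its one-dimensional projections have conditional $q$-th moments at most $C\{\log(e/w_I)\}^{q/2}$.

By (8) with $q=1$, the function $\{\log(e/w_I)\}^{1/2}$ is $C$-Lipschitz in $\tilde x$. By (4), $w_I$ is non-decreasing in the coordinates outside $I$. Put $\epsilon=e^{-L^2}$ and take $x^+$ from Lemma 3. Since $|\Gamma^{-1/2}x^+|\le1/L$, we get $w_I(x)\le w_I(x^+)\le Cw_I(0)+\epsilon$. Together with (8), this yields
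$$|\partial_{e_1}\cdots\partial_{e_q}w_I(x)|\lesssim w_I(0)+\epsilon\qquad\text{for }\|x\|\le L^{C_0}n^{-1/2}.\tag{9}$$

*Step 3: further derivatives.* Let $\Omega_I$ be the covariance matrix of the probability measure on $K_I$ with density proportional to $\phi$. Write the spectral decomposition $\mathrm{Id}-\Omega_I=\sum_e\lambda_eee^\top$, where $0\le\lambda_e\le1$. The vector $\Omega_I\tilde y$ is tangent to $K_I$. So (5) gives the following identity between functions of $x$:
$$D_yw_I=\sum_e\lambda_e(e^\top\tilde y)\,\partial_ew_I+\sum_{m\notin I}\{(\Omega_I\nu_{m|I})^\top\tilde y\}\,w_{I\cup m}.\tag{10}$$
By Lemma 2, applied in the affine hull of $K_I$,
$$\sum_e\lambda_ew_I(0)+\sum_{m\notin I}|\Omega_I\nu_{m|I}|\,w_{I\cup m}(0)\le Cw_I(0)\log^4\frac{eN}{w_I(0)}\lesssim w_I(0)+\epsilon.\tag{11}$$

We show by induction that $D_{y_1}\cdots D_{y_r}w_\emptyset$ is a finite sum of terms
$$c\,\beta(y_1,y_2)\prod_{k=3}^r(u_k^\top y_k)\ \partial_{e_1}\cdots\partial_{e_q}w_I.$$
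Here $q,|I|\le r$, $c\ge0$, $|\beta(y_1,y_2)|\le\|y_1\|\|y_2\|$ and $u_k^\top\Gamma u_k=1$. The objects $c,\beta,u_k,e_k,I$ do not depend on $x$ or on the $y$'s. Summing over the terms, $\sum c\le n^C$ and $\sum c\,w_I(0)\lesssim1$.

For $r=2$ this follows from (6) and (7), because $|b|_I\le n^C$. For the induction step, apply (10) to each term; its coefficients are constant, so it commutes with the $\partial_{e_k}$. This multiplies $\sum c$ by at most $2N$. The bound on $\sum c\,w_I(0)$ is preserved by (11), since $n^C\epsilon$ is negligible.

Finally, apply (9) to each term. Draw $(u_3,\ldots,u_r)$ by selecting a term with probability proportional to $c\{w_I(0)+\epsilon\}$. This proves (ii). ∎

Derivatives commute, so any two directions may serve as $y_1$ and $y_2$. We indicate the choice by writing $(y_1,y_2;y_3,\ldots,y_r)$. The other directions are handled as follows. If $V$ is centered and independent of $u$, and $\Gamma\succeq s\,\mathrm{Var}(V)$, then
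$$E(u_k^\top V)^2\le1/s.\tag{12}$$
Each independent random vector may therefore appear twice after the semicolon.

### A.3. Expansion of rectangle probabilities

Let $Q$ be a non-random symmetric bilinear map from pairs of odd vectors to even vectors, with $\|Q(y,y')\|\lesssim\|y\|\|y'\|$. Define
$$Q_i=Q(g_i,g_i)-E[Q(g,g)],\qquad Y_i=g_i+n^{-1/2}Q_i,\qquad S_m=n^{-1/2}\sum_{i\le m}Y_i,$$
and put $\Sigma=\mathrm{Var}(Y_1)$ and $\mathcal T=-\frac16E[D_{Y_1}^3]$.

Both $Y_1$ and a $N(0,\Sigma)$ vector have norm at most $L^{C_0}$ w.o.p. Also $\|S_m\|\lesssim1$ and $\|S_m^e\|\lesssim n^{-1/2}$ w.o.p., so $b-S_m$ is regular w.o.p. when $b$ is regular. The matrix $s\Sigma$ is regular for $s\ge1/4$, because $(a^\top\Sigma a)^{1/2}\ge(a^\top\Sigma_0a)^{1/2}-\tilde O(n^{-1/2})\|a\|_*$.

**Lemma 5.** *Let $b$ be regular, $\Gamma\succeq\Gamma_*$, $\Gamma_k=\Gamma+k\Sigma/n$ and $m\le n$.*

**(i):** *If $k\ge1$ and $\Gamma_k$ is regular, then $E[\mathcal TF_{\Gamma_k}(b-S_m)]=\mathcal TF_{\Gamma_{k+m}}(b)+\tilde O(\sqrt n/k)$.*

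**(ii):** *If $m\ge1$ and $\Gamma$ is regular, then*
$$E[F_\Gamma(b-S_m)]=F_{\Gamma_m}(b)+(m-1)n^{-3/2}\,\mathcal TF_{\Gamma_{m-1}}(b)+\tilde O(n^{-1}).$$

*Proof.* Let $\psi_k$ be $F_{\Gamma_k}$ or $\mathcal TF_{\Gamma_k}$. Let $Y,Y'$ be copies of $Y_1$ and $G\sim N(0,\Sigma)$, all independent of each other and of the sample. With $b_i=b-S_{m-i-1}$, Lindeberg's replacement gives
$$E[\psi_k(b-S_m)]-\psi_{k+m}(b)=\sum_{i=0}^{m-1}E\big[\psi_{k+i}(b_i-n^{-1/2}Y)-\psi_{k+i}(b_i-n^{-1/2}G)\big].$$
Condition on $b_i$ and expand around it. The terms of order at most two cancel. Below, $V$ stands for $Y$ or $G$.

For (i), the third order remainder involves $D_V^3D_{Y'}^3F_{\Gamma_{k+i}}$ on the segment from $b_i$ to $b_i-n^{-1/2}V$. Apply Lemma 4 (ii) with $(V,Y';V,V,Y',Y')$. The law of $u$ does not depend on $V$ or $Y'$, so (12) bounds the $i$-th summand by $\tilde O(n^{-3/2}\{n/(k+i)\}^2)$. Summing over $i$ gives (i).

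For (ii), take $k=0$. The summand with $i=0$ is $\tilde O(n^{-1})$ by the bound on second derivatives. For $i\ge1$, expand to third order and use $(V,V;V,V)$ for the remainder. The summand equals
$$n^{-3/2}E[\mathcal TF_{\Gamma_i}(b_i)]+\tilde O\Big(\frac1{ni}\Big)=n^{-3/2}\,\mathcal TF_{\Gamma_{m-1}}(b)+\tilde O\Big(\frac1{ni}\Big),$$
where the equality uses (i). Summing over $i$ gives (ii). ∎

**Lemma 6.** *Let $b$ be even and regular, and let $\beta$ be odd with $\|\beta\|\lesssim1$. Then*
$$P(S_n\le b+n^{-1/2}\beta)=F_{\Sigma_0}(b)+\tilde O(n^{-1}).$$

*Proof.* Put $b'=b+n^{-1/2}\beta$, $m=\lfloor n/2\rfloor$, $S'=S_{n-m}$ and $S''=S_n-S'$.

*Step 1: a Gaussian component of $S'$.* The uniform law on $[-1,1]^{d+1}$ dominates $L^{-d-1}$ times the restriction of $N(0,L^{-2}\mathrm{Id})$ to the cube. This Gaussian law gives negligible mass to the outside of the cube. After a negligible change in total variation, we may therefore generate $g_1,\ldots,g_{n-m}$ as follows. Each index is selected independently with probability $\pi_n\sim\pi_0L^{-d-1}$, and for a selected index
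$$g_i=a_i+J_i\tau_i,\qquad\tau_i\sim N(0,L^{-2}\mathrm{Id}).$$
Here $(a_i,J_i)$ is a function of $\omega_i$, which is independent of $\tau_i$. The vector $a_i$ and the columns of $J_i$ are odd and of bounded norm, and $E[J_i]=J$.

Let $M$ be the number of selected indices and $\bar\tau$ the average of their $\tau_i$. Let $\mathcal F$ be generated by the selection, the unselected $g_i$ with $i\le n-m$, the $\omega_i$ and the differences $\tau_i-\bar\tau$. Given $\mathcal F$, we have $\bar\tau\sim N(0,\mathrm{Id}/(L^2M))$. Since $S'$ is quadratic in $\bar\tau$, we can write $S'=S^0+H\bar\tau+\varrho$, where $S^0$ and $H$ are $\mathcal F$-measurable and, with sums over the selected indices,
$$H\tau=n^{-1/2}\sum J_i\tau+2n^{-1}\sum Q(g_i-J_i\bar\tau,J_i\tau),\qquad\varrho=n^{-1}\sum Q(J_i\bar\tau,J_i\bar\tau).$$
W.o.p., $M$ is of order $n\pi_n$, $\|\varrho\|\lesssim n^{-1}$, and the columns of $\sqrt nH/M-J$ have norm $\tilde O(n^{-1/2})$. Consequently the conditional covariance $\Gamma'=HH^\top/(L^2M)$ of $H\bar\tau$ is regular w.o.p. Moreover, w.o.p. $H\bar\tau$ has norm $\tilde O(1)$ and even part of norm $\tilde O(n^{-1/2})$, so $b'-S^0$ is regular w.o.p.

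*Step 2: expansion.* By (1) and then Lemma 4 (i),
$$P(S_n\le b')=E[F_{\Gamma'}(b'-S^0-S'')]+\tilde O(n^{-1})=E[F_{\Gamma'+\Gamma_*}(b'-S^0-S'')]+\tilde O(n^{-1}).$$
Apply Lemma 5 (ii) to $S''$ conditionally on $\mathcal F$, and represent the convolution with $N(0,\Gamma')$ by $H\bar\tau$ again. Writing $F_k=F_{\Gamma_*+k\Sigma/n}$, we get
$$P(S_n\le b')=E\big[\{F_m+(m-1)n^{-3/2}\mathcal TF_{m-1}\}(b'-S'+\varrho)\big]+\tilde O(n^{-1}).$$
The covariance matrices of $F_m$ and $F_{m-1}$ are regular and dominate $\Sigma/4$. So $\varrho$ can be dropped, by (1) for the first term and by Lemma 4 (ii) with $(\varrho,Y;Y,Y)$ for the second. Now return to the original law of $S'$. Apply Lemma 5 (ii) to the first term and Lemma 5 (i) to the second:
$$P(S_n\le b')=F_n(b')+(n-2)n^{-3/2}\,\mathcal TF_{n-1}(b')+\tilde O(n^{-1}).\tag{13}$$

*Step 3: symmetry.* For $|\theta|\le1$, put $Y_i^\theta=g_i+\theta n^{-1/2}Q_i$, $\Sigma^\theta=\mathrm{Var}(Y_1^\theta)$ and $b^\theta=b+\theta n^{-1/2}\beta$. Define
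$$f_0(\theta)=F_{\Gamma_*+\Sigma^\theta}(b^\theta),\qquad f_1(\theta)=E\big[D^3_{Y_1^\theta}F_{\Gamma_*+(1-1/n)\Sigma^\theta}(b^\theta)\big].$$
The map $R$ permutes coordinates and preserves $\Gamma_*$. It satisfies $RY_1^\theta=-Y_1^{-\theta}$ and $Rb^\theta=b^{-\theta}$. Hence $f_0$ is even and $f_1$ is odd. Suppressing $\theta$, the heat equation gives
$$f_0''=n^{-1}E\big[D_\beta^2+D_{Q_1}^2+2D_\beta D_{Q_1}D_{Y_1}+D_{Q_1}D_{Q_2}D_{Y_1}D_{Y_2}\big]F,$$
$$f_1'=n^{-1/2}E\big[3D_{Q_1}D_{Y_1}^2+D_\beta D_{Y_1}^3+(1-n^{-1})D_{Q_2}D_{Y_1}^3D_{Y_2}\big]F.$$
In each term, take the first two directions as $y_1,y_2$. Each of $Y_1,Y_2$ then occurs at most twice among the rest. Lemma 4 (ii) and (12) give $f_0''=\tilde O(n^{-1})$ and $f_1'=\tilde O(n^{-1/2})$.

Since $f_0'(0)=f_1(0)=0$, the right side of (13) equals $F_{\Gamma_*+\Sigma_0}(b)+\tilde O(n^{-1})$. Lemma 4 (i) removes $\Gamma_*$. ∎

### A.4. Proof of Theorem 1

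*Proof of (i).* Put $S=n^{-1/2}\sum_ig_i$, $V=n^{-1/2}\sum_i(g_i^2-\mathbf 1)$ and $\mu_3=E[g^3]$. These are defined by the same formulas at directions outside $\mathcal N$. By the Lipschitz property and the choice of $\mathcal N$, the following hold w.o.p., uniformly over all directions: $S$, $V$ and $\max_i|g_i|$ are $\tilde O(1)$, and $n^{-1}\sum_ig_i^3=\mu_3+\tilde O(n^{-1/2})$.

Fix a direction. By duality, $-2\log\ell(p)=\sup_\lambda2\sum_i\log(1+\lambda g_i)$. This is zero if $S=0$. Otherwise put $\lambda=uS/\sqrt n$. For $|u|\le3$, the objective is
$$S^2\Big\{2u-u^2-n^{-1/2}\Big(Vu^2-\frac23\mu_3Su^3\Big)+\tilde O(n^{-1})\Big\}.$$
It is concave in $u$, zero at $u=0$ and negative at $u=\pm3$. Its maximum is therefore $S^2\{1-n^{-1/2}(V-\frac23\mu_3S)+\tilde O(n^{-1})\}$. Taking square roots and passing to the net, w.o.p.
$$K_n^{1/2}=\max_{j\in\mathbb T}\varphi_j(S_j)+\tilde O(n^{-1}),\qquad\varphi_j(s)=s\Big\{1-\frac{V_j}{2\sqrt n}+\frac{\mu_{3,j}s}{3\sqrt n}\Big\}.$$
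On any range $|s|\le L^C$ we have $\varphi_j'\in[1/2,2]$. For $r=\tilde O(1)$,
$$\varphi_j\Big(r+\frac{rV_j}{2\sqrt n}-\frac{r^2\mu_{3,j}}{3\sqrt n}\Big)=r+\tilde O(n^{-1}).$$
So there is a non-random $\delta=\tilde O(n^{-1})$ such that, w.o.p. and simultaneously for all $0\le r\le L^C$, the event $\{K_n\le r^2\}$ lies between the two events
$$\Big\{S-\frac{r}{2\sqrt n}V\le(r\pm\delta)\mathbf 1-\frac{r^2}{3\sqrt n}\mu_3\Big\}.\tag{14}$$

For $\sqrt{t_0}\le r\le L^C$, apply Lemma 6 with $Q(y,y')=-ryy'/2$, $b=(r\pm\delta)\mathbf 1$ and $\beta=-r^2\mu_3/3$. Together with (1), it gives $P(K_n\le r^2)=F_{\Sigma_0}(r\mathbf 1)+\tilde O(n^{-1})$, uniformly in $r$.

The process $Z/\sigma$ is Lipschitz in mean square. By Dudley's entropy bound and Gaussian concentration, $\sup_p|Z(p)|/\sigma(p)$ exceeds the maximum over $\mathcal N$ by at most $1/n$ w.o.p. By (1), its distribution function at $r$ is also $F_{\Sigma_0}(r\mathbf 1)+\tilde O(n^{-1})$. Finally, for $r>L^C$ with $C$ large enough, both probabilities differ negligibly from one.

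*Proof of (ii).* W.o.p., $W_n=\max_{j\in\mathbb T}\sigma_jS_j+O(n^{-1})$, where $\sigma_{(\varsigma,p)}=\sigma(p)$. Apply Lemma 6 with $Q=0$, $\beta=0$ and $b_j=(t\pm C/n)/\sigma_j$, and conclude as in Part (i). ∎

### A.5. Proof of Theorem 2

We show that the square root of the critical value is a sample average up to $\tilde O(n^{-1})$, and then absorb this average into $Q$.

*Step 1: the influence function.* Choose $r$ with $F_{\Sigma_0}(r\mathbf 1)=1-\alpha$. Then $r$ is bounded away from zero and $r\lesssim1$. Put
$$b=r\mathbf 1,\qquad\Gamma_\circ=\Gamma_*+n^{-1}\mathrm{Var}(g^2),\qquad F=F_{\Gamma_\circ+\Sigma_0}.$$
By Lemma 4 (i), $F(b)=1-\alpha+\tilde O(n^{-1})$. The function $t\mapsto F(t\mathbf 1)$ is log-concave and exceeds $1-\alpha/2$ at some $t\lesssim1$. Hence $D_{\mathbf 1}F(b)\ge L^{-C}$. Define
$$\iota(y,y')=-\frac{rD_{yy'}F(b)+D_yD_{y'}F(b)}{2D_{\mathbf 1}F(b)},\qquad Q(y,y')=-\frac r2yy'-\iota(y,y')\mathbf 1.$$
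By (1) and Lemma 4, $Q$ meets the requirements of Section A.3. Let $\bar\iota=n^{-1}\sum_i\{\iota(g_i,g_i)-E[\iota(g,g)]\}$, which is $\tilde O(n^{-1/2})$ w.o.p. Define the centered operators
$$\mathcal A_i=\tfrac12\big(D_{g_i}^2-E[D_g^2]\big)-D_{Q_i}.$$
The choice of $\iota$ makes $\mathcal A_iF(b)=0$.

*Step 2: a martingale argument.* We prove that w.o.p.
$$F_{\Gamma_\circ+n^{-1}\sum_ig_ig_i^\top}\Big(b-n^{-1}\sum_iQ_i\Big)=F(b)+\tilde O(n^{-1}).\tag{15}$$
Define
$$\Gamma_i=\Gamma_\circ+\frac1n\sum_{l<i}g_lg_l^\top+\frac{n-i}n\Sigma_0,\qquad b_i=b-\frac1n\sum_{l<i}Q_l,\qquad\eta_i=\frac{e_ig_i}{\sqrt n}+\frac{Q_i}n.$$
W.o.p., $n^{-1}\sum_{l<i}\{(a^\top g_l)^2-a^\top\Sigma_0a\}=\tilde O(n^{-1/2})\|a\|_*^2$ for all $i\le n+1$ and all sparse $a$. This follows by applying the concentration bound of Section A.1 in an Auerbach basis of each coordinate plane. Hence all $\Gamma_i$ and $b_i$ are regular w.o.p.

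We use the Bernstein inequality of Pinelis (1994). If a martingale in a Hilbert space starts at zero, has increments bounded by $a$, and has conditional second moments summing to at most $v^2$, then its norm exceeds $t$ with probability at most $2\exp\{-t^2/(2v^2+2at/3)\}$. We apply it after stopping at the first failure of regularity, which is a predictable time, and after truncating at $\|g_i\|\le L^{C_0-2}$, which changes conditional means negligibly.

Let $E_{i-1}$ be expectation given $X_1,\ldots,X_{i-1}$. Let $E_e$ and $E_G$ integrate only over $e_i$ and over an independent $G\sim N(0,\Sigma_0)$, respectively. For $i<n$ and $u^\top\Gamma_iu=1$, the definition of $\Gamma_\circ$ and the bound $\Gamma_*\succeq n^{-1}\mathbf 1\mathbf 1^\top$ give
$$E_{i-1}(u^\top Q_i)^2\lesssim n,\qquad E_{i-1}(u^\top\eta_i)^2\lesssim(n-i)^{-1}.\tag{16}$$

The left side of (15) minus $F(b)$ telescopes into
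$$\sum_{i=1}^n\big\{E_eF_{\Gamma_i}(b_i-\eta_i)-E_GF_{\Gamma_i}(b_i-n^{-1/2}G)\big\}=\sum_{i=1}^n\big\{n^{-1}\mathcal A_iF_{\Gamma_i}(b_i)+\varrho_i\big\},\tag{17}$$
where the $\varrho_i$ are defined term by term. The bounds on first and second derivatives show that $n^{-1}\mathcal A_iF_{\Gamma_i}(b_i)$ and $\varrho_i$ are both $\tilde O(n^{-1})$. Expanding to third order instead shows that $\varrho_i$ is the sum of fourth order remainders and
$$\Big(\frac1{2n^2}D_{Q_i}^2-\frac1{2n^2}D_{Q_i}D_{g_i}^2-\frac1{6n^3}D_{Q_i}^3\Big)F_{\Gamma_i}(b_i).$$
By Lemma 4 (ii), (12) and (16), $E_{i-1}|\varrho_i|\lesssim1/\{n(n-i)\}$ for $i<n$. Bernstein's inequality then gives $\sum_i|\varrho_i|\lesssim n^{-1}$ w.o.p.

The other terms in (17) are martingale differences. To bound their variances, let $\mathcal A$ be the operator $\mathcal A_i$ formed from an independent copy $X$. Regard $\mathcal AF_\Gamma(b)$ as an element of $L^2$ of the law of $X$, with norm $\|\cdot\|_2$. Apply Lemma 4 (ii) with $(g,y;g,y,\ldots)$ to the second order part of $\mathcal A$ and with $(Q,y;y,\ldots)$ to the first order part. Mixing the two laws of $u$, we get for $i<n$, $k=1,2,3$ and $\|x\|\le L^{C_0}n^{-1/2}$,
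$$\|D_y^k\mathcal AF_{\Gamma_i}(b_i+x)\|_2\lesssim\Big(\frac n{n-i}\Big)^{1/2}\|y\|\,E_u\prod_{l=1}^{k-1}|u_l^\top y|,\qquad u_l^\top\Gamma_iu_l=1.\tag{18}$$
Put $H_i=E_e\mathcal AF_{\Gamma_i}(b_i-\eta_i)$, $H_i^-=\mathcal AF_{\Gamma_i}(b_i)$ and $H_0=\mathcal AF(b)=0$. Then $H_{i-1}=E_G\mathcal AF_{\Gamma_i}(b_i-n^{-1/2}G)$. Note that $E_e\eta_i=Q_i/n$, $E\eta_i=0$ and $\mathrm{Var}(\eta_i)=\Sigma_0/n+\mathrm{Var}(Q_i)/n^2$. Taylor expansions with remainders of order one, two and three, combined with (16) and (18), give respectively
$$\|H_i-H_i^-\|_2+\|H_{i-1}-H_i^-\|_2\lesssim(n-i)^{-1/2},$$
$$E_{i-1}\|H_i-H_{i-1}\|_2^2\lesssim(n-i)^{-2},\qquad\|E_{i-1}(H_i-H_{i-1})\|_2\lesssim(n-i)^{-3/2}.$$
Sum the conditional means up to time $i$, and apply Bernstein's inequality to the martingale part. This yields $\|H_i^-\|_2\lesssim(n-i)^{-1/2}$ for all $i<n$ w.o.p.

The martingale in (17) thus has increments $\tilde O(n^{-1})$ and, w.o.p., total conditional variance $n^{-2}\sum_i\|H_i^-\|_2^2\lesssim n^{-2}$. Stop it if this variance bound fails. Bernstein's inequality shows that it is $\tilde O(n^{-1})$ w.o.p., which proves (15).

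*Step 3: conclusion.* Let $\hat G$ be the conditional distribution function of $(K_n^e)^{1/2}$. Let $\bar g=n^{-1}\sum_ig_i$ and $\hat\Sigma=n^{-1}\sum_ig_ig_i^\top-\bar g\bar g^\top$, and let $\hat s$ be the vector with entries $\hat\Sigma_{jj}^{1/2}$. W.o.p., $\|\bar g\|\lesssim n^{-1/2}$, $\hat\Sigma$ is regular, and in every coordinate
$$(r+\bar\iota)\hat s=(r+\bar\iota)\Big(\mathbf 1+\frac V{2\sqrt n}\Big)+\tilde O(n^{-1})=b-n^{-1}\sum_iQ_i+\tilde O(n^{-1}).$$
Passing to the net and using (1) gives $\hat G(t)=F_{\hat\Sigma}(t\hat s)+\tilde O(n^{-1})$. By Lemma 4 (i), adding $\bar g\bar g^\top+\Gamma_\circ$ to $\hat\Sigma$ changes the probability at $b-n^{-1}\sum_iQ_i$ by $\tilde O(n^{-1})$. So (15) implies that w.o.p.
$$\hat G(r+\bar\iota)=1-\alpha+\tilde O(n^{-1}).$$

The function $\hat G$ is continuous and log-concave, and w.o.p. it exceeds $1-\alpha/2$ at some $t\lesssim1$. Its logarithm therefore has slope at least $L^{-C}$ wherever $0<\hat G\le1-3\alpha/4$. It follows that $\hat c_{n,\alpha}^{1/2}=r+\bar\iota+\tilde O(n^{-1})$ w.o.p.

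Insert this threshold into (14). For some non-random $\delta'=\tilde O(n^{-1})$, the event $\{K_n\le\hat c_{n,\alpha}\}$ lies w.o.p. between the events
$$\Big\{n^{-1/2}\sum_{i=1}^n(g_i+n^{-1/2}Q_i)\le(r\pm\delta')\mathbf 1-\frac{r^2}{3\sqrt n}\mu_3\Big\}.$$
By Lemma 6 and (1), both have probability $F_{\Sigma_0}(r\mathbf 1)+\tilde O(n^{-1})=1-\alpha+\tilde O(n^{-1})$. ∎

### A.6. Proof of Proposition 1

Since $\|X\|_H\le|\tilde x|\max\{|y_L|,|y_U|\}$, Assumption C (i) holds with exponent $\xi/3$.

Let $y_m$ and $y_h$ be the midpoint and half-length of $[y_L,y_U]$, so that $s(X,p)=y_m\tilde x^\top p+y_h|\tilde x^\top p|$. The density of $(x,y_m,y_h)$ is bounded away from zero near some point $(x^0,y_m^0,y_h^0)$ with $y_h^0>0$. Let $\omega=x$ be uniform on a small ball around $x^0$. For $\tau=(\tau_1,\tau_2)\in[-1,1]^d\times[-1,1]$ and a small $\epsilon>0$, put
$$y_m=y_m^0+\epsilon\,\tau_1^\top\tilde x,\qquad y_h=y_h^0+\epsilon\,\tau_2.$$
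The first entry of $\tilde x$ is one, so the resulting law of $(x,y_m,y_h)$ has a bounded density supported near $(x^0,y_m^0,y_h^0)$. It is therefore a mixture component of the true law.

For this component, $A=\epsilon E[\tilde x\tilde x^\top]$ and $h(p)=\epsilon E|\tilde x^\top p|$, with expectations over the ball. The matrix $A$ is non-singular, and $h$ is continuous and positive on the sphere. So Assumption C (ii) holds. ∎
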